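# The optimal smoothness of maximum values on spheres for Lipschitzian nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma(r)$ be the supremum of $\int_\Omega F(u)$ on the sphere $\|u\|^2=r$ of $W^{1,2}_0(\Omega)$, where $\Omega\subset\mathbf R^n$ is a smooth bounded domain, $f=F'$ is Lipschitzian and $f(0)\ne0$. Ricceri proved that $\gamma$ is $C^1$ in a certain interval $]0,\delta_0[$. We show that, in this interval, $\gamma$ is always locally $C^{2,1/2}$. It is of Hölder–Zygmund class $2+k/2$ wherever the Hessian of the maximizer has rank at least $k$ at all critical points. Each of these exponents is optimal. Moreover, on every such domain, for a Baire-typical $f$, the exponent $2+n/2$ is exceeded at no point of $]0,\delta_0[$.

## 1. Introduction

Let $\Omega\subset\mathbf R^n$ be a bounded connected open set with $C^\infty$ boundary and first Dirichlet eigenvalue $\lambda_1$. Let $X=W^{1,2}_0(\Omega)$, with $\|u\|^2=\int_\Omega|\nabla u|^2$. Let $f:\mathbf R\to\mathbf R$ be $\mu$-Lipschitzian, with $\mu>0$ and $f(0)\neq0$. Put
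$$F(t)=\int_0^tf,\qquad J(u)=\int_\Omega F(u)\,dx,\qquad \gamma(r)=\sup_{\|u\|^2=r}J(u).$$

Schechter and Tintarev [12] related the function $\gamma$ to the problem
$$-\Delta u=\lambda f(u)\ \text{ in }\Omega,\qquad u_{|\partial\Omega}=0.\tag{$P_\lambda$}$$
Ricceri [10] found an interval $]0,\delta_0[$ in which the supremum is attained at exactly one point and $\gamma$ is $C^1$. The maximizer solves $(P_\lambda)$ with $\lambda=1/(2\gamma'(r))$, so $\gamma'$ describes a bifurcation diagram. See [11] for a development under different hypotheses.

We ask how far the conclusion $\gamma\in C^1$ can be improved if nothing is added to the assumptions on $f$.

The best conclusion valid for all domains turns out to be $C^{2,1/2}$. In a ball, however, the exact order of smoothness is $2+n/2$, although $f$ has only one bounded derivative. The same is true for small $r$ in any smooth convex domain. Theorem 1 gives the regularity and Theorem 2 the obstruction. Theorem 3 lists cases in which they match. Theorem 4 shows that, in the plane, the Zygmund class in Theorem 1 cannot in general be replaced by the Lipschitz class.

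For $n=1$ the bifurcation diagram is an Abel-type transform of $f$, and a gain of half a derivative is a known phenomenon (see Kamimura [5]). For $n\ge2$, the results we know on parameter dependence with a non-smooth nonlinearity, such as [1], concern first derivatives of the solution map. We have not found a gain growing with $n$ in the literature.

The exponent $n/2$ is that of the stationary phase method. The difficulty is that $(P_\lambda)$ cannot be differentiated repeatedly in $\lambda$. We borrow from Constantin and Escher [2], Nadirashvili [9], and Koch and Nadirashvili [7] the idea that, away from critical points, the equation becomes analytic when the level sets are taken as unknowns. We carry this change of unknown down to the region $|\nabla u|\approx\rho$, with estimates uniform in $\rho$. The conclusion then follows as in Bernstein's inverse approximation theorems.

## 2. The main results

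Let $M$ be the set of global minima of $\frac12\|u\|^2-\frac{\lambda_1}{\mu}J(u)$, and let $\delta_0=\inf_{u\in M}\|u\|^2$ (so $\delta_0=+\infty$ if $M=\emptyset$). Theorems 1 and 2 of [10] give the following.

**THEOREM A.** – *One has $\delta_0>0$. For $r\in\,]0,\delta_0[$, the functional $J$ has a unique global maximum $\varphi(r)$ on the sphere $\|u\|^2=r$. In this interval $\varphi$ is continuous, $\gamma$ is $C^1$, $\gamma'>0$, and $\varphi(r)$ is a classical solution of $(P_\lambda)$ with $\lambda=1/(2\gamma'(r))$.*

Put $\Delta_h^Ng(r)=\sum_{i=0}^N(-1)^{N-i}\binom Ni g(r+ih)$. For $s>0$, a continuous function $g$ on an open interval is *of class $\mathcal C^s$* if $\Delta_h^Ng=O(h^s)$ locally uniformly, for some (equivalently, every) integer $N>s$. We use the following standard facts (see [3], [13]).

- For non-integer $s$, this is the local Hölder class of order $s$, also for $X$-valued functions. The class $\mathcal C^1$ is the Zygmund class.
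- For $s>1$, one has $g\in\mathcal C^s$ if and only if $g$ is continuously differentiable and $g'\in\mathcal C^{s-1}$.
- For $s>1$, the class is preserved by composition, and by inversion when $g'$ does not vanish.

**THEOREM 1.** – *Under the assumptions of the Introduction:*

*(i) in $]0,\delta_0[$, the function $\gamma$ is of class $\mathcal C^{5/2}$ and the $X$-valued map $\varphi$ is of class $\mathcal C^{3/2}$;*

*(ii) if $r_0\in\,]0,\delta_0[$, $1\le k\le n$, and the Hessian matrix of $\varphi(r_0)$ has rank at least $k$ at each critical point of $\varphi(r_0)$ in $\Omega$, then $\gamma$ is of class $\mathcal C^{2+k/2}$ near $r_0$.*

Let $\mathcal F$ be the set of all $1$-Lipschitzian functions $f$ with $f(0)=1$. With locally uniform convergence, it is a compact metrizable space. For $f\in\mathcal F$ we take $\mu=1$.

For $1\le k<n$, we say that $\Omega$ is *of type $k$* if it is invariant under the orthogonal transformations of the first $n-k+1$ variables, and these variables never vanish simultaneously on $\overline\Omega$. Every domain is said to be *of type $n$*.

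**THEOREM 2.** – *Let $\Omega$ be of type $k$, and let $\omega:\,]0,+\infty[\,\to\,]0,+\infty[$ be non-decreasing, with $\omega(0^+)=0$. Then, for every $f$ in a residual subset of $\mathcal F$, there is no point $r\in\,]0,\delta_0[$ and no polynomial $P$ such that*
$$\gamma(r+h)=P(h)+O\big(|h|^{2+k/2}\,\omega(|h|)\big)\qquad(h\to0).$$

Replacing $f$ by $t\mapsto f(f(0)t/\mu)/f(0)$ only rescales $\gamma$, $\varphi$ and $\delta_0$. So we assume from now on that $f\in\mathcal F$. The letters $c,C$ denote positive constants that may change from line to line.

Fix $p=2n$, and let $Y$ be the complex space $W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)$. The Lax–Milgram theorem and a bootstrap with the $L^p$ estimates ([4], Chapter 9) give:

**(L)** *If $q:\Omega\to\mathbf C$ is measurable and $|q|\le\nu<\lambda_1$, then $\Delta+q:Y\to L^p$ is invertible, and the inverse is bounded in terms of $\Omega$ and $\nu$.*

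For $0<\lambda<\lambda_1$, the derivative of $I_\lambda(u)=\frac12\|u\|^2-\lambda J(u)$ is strongly monotone, with constant $1-\lambda/\lambda_1$. Hence $(P_\lambda)$ has a unique solution $u_\lambda$, which minimizes $I_\lambda$. Put
$$E(\lambda)=I_\lambda(u_\lambda),\qquad R(\lambda)=\|u_\lambda\|^2 .$$
Finally, let $\tau\in X$ be the torsion function, defined by $-\Delta\tau=1$.

The proofs rest on four propositions.

**PROPOSITION 1.** – *Let $K\subset\,]0,\lambda_1[$ be a compact interval, and let $\lambda<\lambda'$ belong to $K$. With constants depending only on $\Omega$ and $K$:*

*(a) $\|v-u_\lambda\|\le C\|I_\lambda'(v)\|$ and $0\le I_\lambda(v)-E(\lambda)\le C\|I_\lambda'(v)\|^2$ for all $v\in X$;*

*(b) $\|u_\lambda\|_{W^{3,p}}\le C$ and $\|u_{\lambda'}-u_\lambda\|_{C^1}\le C(\lambda'-\lambda)$;*

*(c) $f(u_\lambda)\ge c$, $\ u_\lambda\ge c\tau$ and $u_{\lambda'}\ge(1+c(\lambda'-\lambda))u_\lambda$;*

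*(d) $c(\lambda'-\lambda)\le R(\lambda')-R(\lambda)\le C(\lambda'-\lambda)$.*

*The map $(f,\lambda)\mapsto u_\lambda$ is continuous into $C^2(\overline\Omega)$, and $u_\lambda/\lambda\to\tau$ in $C^2(\overline\Omega)$ as $\lambda\to0$, uniformly in $f$. Finally, $R$ maps $]0,\lambda_1[$ onto $]0,\delta_0[$, and*
$$\varphi(R(\lambda))=u_\lambda,\qquad \gamma'(R(\lambda))=\frac1{2\lambda},\qquad R(\lambda)=2\big(E(\lambda)-\lambda E'(\lambda)\big).\tag1$$

PROOF. Strong monotonicity and convexity give (a).

Writing $f(u_\lambda)=1+qu_\lambda$ with $|q|\le1$, we get from (L) that $\|u_\lambda\|_{W^{2,p}}\le C\lambda$ for $0<\lambda\le\max K$. Thus $\|f(u_\lambda)-1\|_{W^{1,p}}\le C\lambda$, and so $\|u_\lambda/\lambda-\tau\|_{W^{3,p}}\le C\lambda$. Continuity follows from uniqueness and the compactness of the embedding $W^{3,p}\subset C^2$. The difference $z=u_{\lambda'}-u_\lambda$ satisfies
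$$-\Delta z=\lambda'qz+(\lambda'-\lambda)f(u_\lambda)\tag2$$
for another $q$ with $|q|\le1$. So (L) completes the proof of (b).

Let $t_1\le+\infty$ be the first positive zero of $f$. The function $f(\min\{t_+,t_1\})$ belongs to $\mathcal F$, and the corresponding solution lies between $0$ and $t_1$ by the maximum principle. That solution is therefore $u_\lambda$. If $t_1$ is finite, then $(-\Delta+\lambda)(t_1-u_\lambda)\ge0$, whence $u_\lambda<t_1$. So $f(u_\lambda)>0$ on $\overline\Omega$. By compactness of $\mathcal F\times K$ we get $f(u_\lambda)\ge c$, and then $u_\lambda\ge c\tau$.

Testing (2) with the negative part of $z$ gives $z\ge0$. Hence $(-\Delta+\lambda_1)z\ge c(\lambda'-\lambda)$, while $(-\Delta+\lambda_1)u_\lambda\le C$. Comparison gives (c). Now (d) follows from
$$R(\lambda')-R(\lambda)=\int_\Omega\big(\lambda'f(u_{\lambda'})+\lambda f(u_\lambda)\big)z\,dx.$$

Clearly $R(0^+)=0$. If $v\in M$, the inequalities $I_\lambda(u_\lambda)\le I_\lambda(v)$ and $I_{\lambda_1}(v)\le I_{\lambda_1}(u_\lambda)$ imply $R(\lambda)\le\|v\|^2$. If $R$ is bounded, any weak limit point of $u_\lambda$ as $\lambda\to\lambda_1$ belongs to $M$. Thus $\sup R=\delta_0$.

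Since $u_\lambda$ minimizes $I_\lambda$, it maximizes $J$ on its sphere. Also $\gamma(r)\le(r-2E(\lambda))/(2\lambda)$, with equality at $r=R(\lambda)$. This gives the first two identities in (1). The third follows from $E'(\lambda)=-J(u_\lambda)$. △

**PROPOSITION 2.** – *Suppose that the Hessian of $u_{\lambda^*}$ has rank at least $k\ge1$ at each critical point. Then there is a compact interval $K\subset\,]0,\lambda_1[$, with $\lambda^*$ in its interior, such that for $\lambda\in K$ the sets $Z_t=\{x\in\Omega:|\nabla u_\lambda(x)|\le t\}$ satisfy*
$$|Z_t\cap B(x,\ell)|\le Ct^k\ell^{\,n-k},\qquad \int_{Z_t}|\psi|\,dx\le Ct\|\psi\|\tag3$$
*for all $t,\ell>0$, $x\in\mathbf R^n$ and $\psi\in X$. The hypothesis always holds with $k=1$.*

PROOF. By Hopf's lemma, the critical set of $u_{\lambda^*}$ is a compact subset of $\Omega$. At one of its points, choose orthonormal coordinates $(x',x'')\in\mathbf R^k\times\mathbf R^{n-k}$ in which $D^2_{x'}u_{\lambda^*}$ is invertible. In a small cube $Q$ about that point, and for $\lambda$ near $\lambda^*$,
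$$|\nabla u_\lambda(x',x'')-\nabla u_\lambda(y',x'')|\ge c|x'-y'|.$$
So each section of $Z_t\cap Q$ with $x''$ fixed has diameter at most $Ct$. Fubini's theorem gives the first inequality for $Z_t\cap Q$. For the second, bound $|\psi|$ on each line parallel to the $x_1$-axis by the integral of $|\nabla\psi|$ over that line.

Finitely many cubes cover $Z_t$ when $t$ is below some $t_0>0$ and $\lambda$ is near $\lambda^*$. For $t\ge t_0$, (3) is trivial. The last assertion holds because $\Delta u_{\lambda^*}<0$. △

In the next two propositions $k\ge2$, and $K$ is as in Proposition 2. We fix $\lambda_0\in K$ and $\rho\in\,]0,1]$, and put
$$u=u_{\lambda_0},\qquad\sigma=\rho+|\nabla u|.$$
All constants will be independent of $\lambda_0$ and $\rho$.

The function $\sigma$ is uniformly bounded and Lipschitzian. So we can fix a small $\kappa>0$ such that $\frac12\le\sigma(y)/\sigma(x)\le2$ whenever $|x-y|\le2\kappa\sigma(x)$. Define
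$$[\psi]=\sup_{x\in\Omega}\Big(\sigma(x)^{-n}\int_{\Omega\cap B(x,\kappa\sigma(x))}|\psi|^p\Big)^{1/p},$$
$$\|\psi\|_{(m)}=\|\sigma^m\psi\|_\infty+\|\sigma^{m+1}\nabla\psi\|_\infty+[\sigma^{m+2}D^2\psi].$$
Note that $[\psi]\le C\|\psi\|_\infty$. Also $[\sigma D^3u]\le C$, because $p>n$. For each fixed $\rho$, the norm $\|\cdot\|_{(0)}$ is equivalent to the usual norm of $Y$.

**PROPOSITION 3.** – *Let $q$ be as in (L). Suppose that $w\in Y$ and*
$$(\Delta+q)w=\psi=\operatorname{div}H+\psi_0,$$
*with $H\in W^{1,p}$ and $\psi_0\in L^\infty$. Then*
$$\|w\|_{(0)}\le C\big([\sigma^2\psi]+\rho^{-2}\|\sigma^3H\|_\infty+\|\psi_0\|_\infty\big).$$

PROOF. Split $Z_t$ according to the dyadic size of $|x-y|/t$. By (3), and since $k\ge2$,
$$\int_{Z_t}|x-y|^{1-n}dy\le Ct\sum_{i\ge0}2^{i(1-k)}\le Ct.$$
Using this for $t=2^i\rho$, $i\ge0$, we obtain
$$\int_\Omega|x-y|^{1-n}\sigma(y)^{-3}dy\le C\rho^{-2}.$$

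Let $w_1\in Y$ solve $\Delta w_1=\operatorname{div}H$. Let $w_2(x)=\int_\Omega\nabla\Gamma(x-y)\cdot H(y)\,dy$, where $\Gamma$ is the fundamental solution of $\Delta$. Then $w_1-w_2$ is harmonic and continuous up to the boundary. Hence
$$\|w_1\|_\infty\le2\|w_2\|_\infty\le C\rho^{-2}\|\sigma^3H\|_\infty.$$
Since $(\Delta+q)(w-w_1)=\psi_0-qw_1$, (L) gives the required bound for $\|w\|_\infty$.

Finally, apply the interior and boundary estimates of [4] (Theorems 9.11 and 9.13) and Sobolev's inequality, rescaled to balls of radius $\kappa\sigma(x)$. They give
$$\|w\|_{(0)}\le C\big(\|w\|_\infty+[\sigma^2\Delta w]\big)\le C\big(\|w\|_\infty+[\sigma^2\psi]\big).\qquad\triangle$$

**PROPOSITION 4.** – *There are $\varepsilon,C>0$, independent of $\lambda_0$ and $\rho$, and holomorphic functions $E_\rho$ on the discs $\mathbb D_\rho=\{\lambda\in\mathbf C:|\lambda-\lambda_0|<\varepsilon\rho^2\}$, such that $|E_\rho|\le C$ and*
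$$|E_\rho-E|\le C\rho^{4+k}\ \text{ on }\mathbb D_\rho\cap\mathbf R,\qquad |E_\rho-E_{\rho/2}|\le C\rho^{4+k}\ \text{ on }\mathbb D_{\rho/2}.$$

PROOF. Dot products of complex vectors are taken without conjugation.

*Step 1: the change of unknown.* Fix $\chi\in C^\infty(\mathbf R^n,[0,1])$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. Fix $\theta>0$ with $(1+\theta)\max K<\lambda_1$, and let $\Sigma$ be the open $\theta$-neighbourhood of $[0,1]$ in $\mathbf C$. For $t\in\Sigma$, put
$$b=(1-t)\chi\Big(\frac{\nabla u}\rho\Big)+t\chi\Big(\frac{2\nabla u}\rho\Big),\qquad A=(1-b)\frac{\nabla u}{|\nabla u|^2},\qquad g=f(u).$$
Here $A=0$ where $|\nabla u|\le\rho/2$. We have $b=0$ outside $Z_{2\rho}$, $|1-b|\le1+\theta$ and $|\nabla g|\le|\nabla u|$. The chain rule and the bound $[\sigma D^3u]\le C$ give $\|b\|_{(0)}+\|A\|_{(1)}\le C$.

For $w\in Y$, put
$$\xi=-wA,\qquad U=u+bw,\qquad T=\mathrm{Id}+D\xi,\qquad j=\det T,\qquad a=jT^{-1}T^{-\top}.$$
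Geometrically, the point $(x,u(x))$ of the graph is moved to $(x+\xi(x),U(x))$. The motion is horizontal outside $Z_{2\rho}$ and vertical near the critical set.

Writing $e=\|w\|_{(0)}$, we have
$$\|bw\|_{(0)}+\|\xi\|_{(1)}\le Ce.\tag4$$
We assume $e<c_0\rho^2$, with $c_0$ so small that $D\xi$ has operator norm at most $\frac12$. We are going to solve
$$\operatorname{div}(a\nabla U)+\lambda gj=0.\tag5$$
Since $W^{1,p}$ is a Banach algebra, the left-hand side is an $L^p$-valued holomorphic function of $(w,\lambda,t)$.

*Step 2: solution of (5).* Write $a=\mathrm{Id}+a_1+a_2$, where
$$a_1=(\operatorname{div}\xi)\,\mathrm{Id}-D\xi-D\xi^\top$$
and $a_2$ is an analytic function of $D\xi$ vanishing to second order at $0$. Put
$$H_1=a_2\nabla u+(a_1+a_2)\nabla(bw),\qquad H_2=\int_0^1\big(\operatorname{adj}(\mathrm{Id}+\vartheta D\xi)-\mathrm{Id}\big)\xi\,d\vartheta .$$
Piola's identity gives $j=1+\operatorname{div}\xi+\operatorname{div}H_2$. Direct differentiation gives
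$$\operatorname{div}(a_1\nabla u)=\operatorname{div}(\xi\,\Delta u)-\Delta(\xi\cdot\nabla u).$$
Since $\Delta u=-\lambda_0g$ and $\xi\cdot\nabla u=-(1-b)w$, equation (5) becomes $(\Delta+q)w+\psi=0$, where
$$q=\lambda_0A\cdot\nabla g,\qquad \psi=\operatorname{div}H_1+\lambda_0g\operatorname{div}H_2+(\lambda-\lambda_0)gj .$$
Observe that $|q|\le(1+\theta)\max K<\lambda_1$. We have the pointwise bounds
$$|H_1|+|H_2|\le C|D\xi|\big(\sigma|D\xi|+|\nabla(bw)|+|\xi|\big),$$
$$|\operatorname{div}H_1|+|\operatorname{div}H_2|\le C|D^2\xi|\big(\sigma|D\xi|+|\nabla(bw)|\big)+C|D\xi|\big(|D\xi|+|D^2(bw)|\big).$$
By (4), therefore, $\|\sigma^3H_i\|_\infty+[\sigma^4\operatorname{div}H_i]\le Ce^2$ for $i=1,2$.

Apply Proposition 3 with
$$H=H_1+\lambda_0gH_2,\qquad \psi_0=(\lambda-\lambda_0)gj-\lambda_0\nabla g\cdot H_2.$$
Since $|\nabla g|\le\sigma$ and $\sigma\ge\rho$, the holomorphic map $S(w)=-(\Delta+q)^{-1}\psi$ satisfies
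$$\|S(w)\|_{(0)}\le C_1\big(|\lambda-\lambda_0|+\rho^{-2}\|w\|_{(0)}^2\big).$$

Choose $\eta>0$ with $4\eta\le c_0$, $17C_1\eta\le1$ and $\eta^2<\operatorname{dist}(K,\{0,\lambda_1\})$. Put $\varepsilon=\eta^2$. For $\lambda\in\mathbb D_\rho$, the map $S$ sends the open ball of radius $4\eta\rho^2$ into the closed ball of radius $\eta\rho^2$. By Cauchy's estimate, it is a $\frac13$-contraction of the latter.

Its unique fixed point $w=w_\rho(\lambda,t)$ solves (5). As a uniform limit of iterates, it is holomorphic in $\mathbb D_\rho\times\Sigma$. It vanishes for $\lambda=\lambda_0$, and it is real when $\lambda$ and $t$ are real. Moreover,
$$|w|\le C\rho^2,\qquad|\xi|\le C\rho.\tag6$$
With this $w$, put
$$G=F(u)+g\,(U-u),\qquad \mathcal E_\rho(\lambda,t)=\int_\Omega\Big(\frac12\,a\nabla U\cdot\nabla U-\lambda Gj\Big)dx,$$
and $E_\rho=\mathcal E_\rho(\cdot,0)$. These functions are holomorphic and uniformly bounded.

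*Step 3: comparison with $E$.* Let $\lambda$ be real and $t=0$. Extended by zero, $\xi$ is $\frac12$-Lipschitzian in $\mathbf R^n$. So $\Phi(x)=x+\xi(x)$ is a bi-Lipschitzian map of $\Omega$ onto itself. By (5), the function $v=U\circ\Phi^{-1}\in X$ solves $-\Delta v=\lambda\,g\circ\Phi^{-1}$.

Since $|g-f(U)|\le|bw|$ and $|G-F(U)|\le|bw|^2$, a change of variables gives
$$\|I_\lambda'(v)\|^2+|I_\lambda(v)-E_\rho(\lambda)|\le C\int_\Omega|bw|^2\le C\rho^4|Z_{2\rho}|\le C\rho^{4+k}.$$
The estimate for $E_\rho-E$ now follows from Proposition 1(a).

*Step 4: comparison of consecutive scales.* The pairs $(\rho,t)=(\rho,1)$ and $(\rho/2,0)$ lead to the same $b$ and $A$. By uniqueness, $w_\rho(\lambda,1)=w_{\rho/2}(\lambda,0)$ for $\lambda$ near $\lambda_0$, and hence throughout $\mathbb D_{\rho/2}$. Thus $E_{\rho/2}=\mathcal E_\rho(\cdot,1)$ there. It remains to bound $\partial_t\mathcal E_\rho$ for $t\in[0,1]$.

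Put $\mathcal D=T^{-\top}\nabla$, and sum over repeated indices. We have
$$\mathcal D_i\mathcal D_lU=\mathcal D_l\mathcal D_iU,\qquad j\,\mathcal D_i\zeta=\partial_m\big(j(T^{-1})_{mi}\,\zeta\big)\quad(\zeta\in W^{1,p}).$$
For real $\xi$, these are the symmetry of second derivatives in the variable $x+\xi(x)$, and Piola's identity. Being rational identities in the derivatives involved, they also hold for complex $\xi$. So (5) reads $\mathcal D_i\mathcal D_iU+\lambda g=0$, and $\mathcal D_i$ can be integrated by parts against $j\,dx$.

Denoting $\partial_t$ by a dot, we have
$$\partial_tj=j\,\mathcal D_l\dot\xi_l,\qquad \partial_t(\mathcal D_iU)=\mathcal D_i\dot U-(\mathcal D_i\dot\xi_l)\,\mathcal D_lU,$$
$$\dot G=g\dot U,\qquad \mathcal DG=g\,\mathcal DU+bw\,\mathcal Dg .$$
Both $\dot\xi$ and $\dot U$ vanish on $\partial\Omega$. Therefore
$$\begin{aligned}
\partial_t\mathcal E_\rho&=\int_\Omega\Big(\mathcal D_iU\,\mathcal D_i\dot U-\mathcal D_iU\,\mathcal D_lU\,\mathcal D_i\dot\xi_l+\big(\tfrac12\mathcal D_iU\,\mathcal D_iU-\lambda G\big)\mathcal D_l\dot\xi_l-\lambda g\dot U\Big)j\,dx\\
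&=\int_\Omega\Big(\big(\mathcal D_i\mathcal D_iU+\lambda g\big)\big(\dot\xi\cdot\mathcal DU-\dot U\big)+\lambda\,bw\,\dot\xi\cdot\mathcal Dg\Big)j\,dx\\
&=\lambda\int_{Z_{2\rho}}bw\,(\dot\xi\cdot\mathcal Dg)\,j\,dx .
\end{aligned}$$
By (6) and Cauchy's estimate in $t$, we have $|w|\le C\rho^2$ and $|\dot\xi|\le C\rho$. On $Z_{2\rho}$ we also have $|\mathcal Dg|\le C\rho$. Hence $|\partial_t\mathcal E_\rho|\le C\rho^{4+k}$. △

*Proof of Theorem 1.* We begin with (i). Take $K$ from Proposition 2 with $k=1$, and let $\lambda\pm h\in K$, with $h>0$ small. Put
$$u=u_\lambda,\qquad z=u_{\lambda+h}-u,\qquad W=f(u+z)-2f(u)+f(u-z).$$
Then $\|z\|_{C^1}\le Ch$ and $\|z\|_{C^2}\le C$. Moreover,
$$-\Delta(u-z)-(\lambda-h)f(u-z)=-\lambda W-h\big(f(u+z)-f(u-z)\big).$$
So Proposition 1(a) gives
$$\|u_{\lambda+h}-2u_\lambda+u_{\lambda-h}\|\le C\big(h^2+\|W\|_{X^*}\big).\tag7$$

Let $\rho=\sqrt h$, let $b=\chi(\nabla u/\rho)$ with $\chi$ as above, and let $\psi\in C_c^\infty(\Omega)$. By (3), $|\int bW\psi|\le Ch\rho\|\psi\|$.

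To estimate $\int(1-b)W\psi$, we may mollify $f$, keeping $u$ and $z$ fixed. For $|t|\le1$, put $V_t=\nabla(u+tz)/|\nabla(u+tz)|^2$. Where $|\nabla u|\ge\rho$, we have $|V_t|\le C|\nabla u|^{-1}$, $|DV_t|\le C|\nabla u|^{-2}$, $|\nabla b|\le C|\nabla u|^{-1}$ and
$$W=z^2\int_{-1}^1(1-|t|)\,V_t\cdot\nabla\big(f'(u+tz)\big)\,dt.$$
Integrating by parts and using $|f'|\le1$, we get
$$\Big|\int_\Omega(1-b)W\psi\Big|\le Ch^2\int_{|\nabla u|\ge\rho}\Big(\frac{|\nabla\psi|}{|\nabla u|}+\frac{|\psi|}{|\nabla u|^2}\Big)\le\frac{Ch^2}{\rho}\|\psi\| .$$
The last step uses (3) on the sets $Z_{2^i\rho}$.

Hence the right-hand side of (7) is $O(h^{3/2})$. So $\lambda\mapsto u_\lambda$, and with it $R$, is of class $\mathcal C^{3/2}$. Since $R'>0$ by Proposition 1(d), (i) follows from (1).

For (ii), we may now suppose $k\ge2$. Put $s=2+k/2$, and take $K$ from Proposition 2 with $\lambda^*=R^{-1}(r_0)$. Fix an integer $N>s$. Let $\lambda_0\in K$ and $0<2Nh\le\varepsilon$, and let $m$ be the largest integer with $2Nh\le\varepsilon4^{-m}$. On $[\lambda_0,\lambda_0+Nh]$, write
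$$E=E_1+\sum_{i=1}^m\big(E_{2^{-i}}-E_{2^{1-i}}\big)+\big(E-E_{2^{-m}}\big).$$
By Proposition 4, the $i$-th summand is holomorphic and bounded by $C4^{-is}$ in the disc of radius $\varepsilon4^{-i}$ about $\lambda_0$. Its $N$-th derivative on our interval is therefore at most $C4^{i(N-s)}$. Consequently,
$$|\Delta_h^NE(\lambda_0)|\le Ch^N\sum_{i=0}^m4^{i(N-s)}+C4^{-ms}\le Ch^s .$$
Thus $E\in\mathcal C^s$ near $\lambda^*$. By (1), the functions $R$, $R^{-1}$ and $\gamma'=1/(2R^{-1})$ are of class $\mathcal C^{s-1}$ near the corresponding points. △

*Proof of Theorem 2.* Put $s=2+k/2$. A subscript will indicate dependence on $f$.

Fix rationals $0<\alpha<\beta$. Since $\delta_0=\sup R_f$, the set $\mathcal O=\{f\in\mathcal F:\delta_0>\beta\}$ is open. By Proposition 1, $R_f^{-1}(r)$ and $\gamma_f(r)$ are continuous on $\mathcal O\times[\alpha,\beta]$. We make two observations.

First, let $f\in\mathcal O$ and $r\le\beta$. *If $\tilde f\in\mathcal F$ coincides with $f$ on $]-\infty,\max\varphi_f(r)]$, then $f$ and $\tilde f$ have the same $\varphi$ and $\gamma$ in $]0,r]$.* Indeed, $u_\lambda$ increases with $\lambda$, so it solves both problems as long as $R_f(\lambda)\le r$.

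Second, *if $\mathcal K\subset\mathcal O$ is compact, there is $c>0$ such that*
$$\int_\Omega\big(\varphi_f(r+h)-\max\varphi_f(r)\big)_+^2\,dx\ge ch^s\tag8$$
*for $f\in\mathcal K$, $\alpha\le r<r+h\le\beta$ and $h$ small.*

To see this, note that the relevant values of $\lambda$ lie in one compact subinterval of $]0,\lambda_1[$. By Proposition 1,
$$\varphi_f(r+h)\ge(1+ch)\varphi_f(r),\qquad\max\varphi_f(r)\ge c,\qquad\|\varphi_f(r)\|_{C^2}\le C.$$
So the maximum points of $\varphi_f(r)$ stay away from $\partial\Omega$, and the integrand in (8) is at least $ch^2$ within distance $c\sqrt h$ of them. This neighbourhood has measure at least $ch^{n/2}$, which settles the case $k=n$. If $k<n$, uniqueness makes $\varphi_f(r)$ invariant under the symmetries of $\Omega$. Its maximum set then contains an $(n-k)$-dimensional sphere with radius bounded below. So the neighbourhood has measure at least $ch^{k/2}$, and (8) follows.

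Now fix integers $l\ge N>s$. Let $\mathcal U$ be the set of $f\in\mathcal O$ for which there is an integer $L\ge l$ such that, with $h=(\beta-\alpha)/L$ and $r_i=\alpha+ih$,
$$|\Delta_h^N\gamma_f(r_i)|>l\,h^s\omega(Nh)\qquad(i=0,\dots,L-N).\tag9$$
The set $\mathcal U$ is open. We claim that it is dense in $\mathcal O$.

Any non-empty open subset of $\mathcal O$ contains some $f_0$ with Lipschitz constant less than $1$. For small $\theta>0$, it then contains the compact set
$$\mathcal K=\{f_0+\theta g:\ g\text{ is $1$-Lipschitzian},\ g(0)=0\}.$$
Take $L$ large. Starting with $g=0$, we modify $g$ successively for $i=N-1,\dots,L-1$.

At step $i$, let $m=\max\varphi_{f_0+\theta g}(r_i)$. Let $g^\pm(t)$ equal $g(t)$ for $t\le m$, and $g(m)\pm(t-m)$ for $t>m$. Denote by $J^\pm,\gamma^\pm,\varphi^\pm$ the objects associated with $f_0+\theta g^\pm$. By the first observation, neither choice changes $\gamma$ or $\varphi$ in $]0,r_i]$. On the other hand, by (8),
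$$\gamma^+(r_{i+1})-\gamma^-(r_{i+1})\ge(J^+-J^-)(\varphi^-(r_{i+1}))=\theta\int_\Omega(\varphi^-(r_{i+1})-m)_+^2\ge c\theta h^s.$$
So one of the two choices satisfies $|\Delta_h^N\gamma^\pm(r_{i+1-N})|\ge c\theta h^s/2$. We take it as the new $g$. Later steps do not alter this difference. If $L$ is so large that $c\theta/2>l\,\omega(Nh)$, the final function satisfies (9). This proves the claim.

Remove from $\mathcal F$ the countably many nowhere dense sets $\mathcal O\setminus\mathcal U$. Suppose that a remaining $f$ has an expansion as in the statement, at some point $r$. Choose $\alpha<r<\beta<\delta_0$ and $N>\max\{s,\deg P\}$. For each large $l$, take $h$ as in (9) and an index $i$ with $r\in[r_i,r_{i+N}]$. Since $\Delta_h^N$ annihilates $P$, we get $|\Delta_h^N\gamma_f(r_i)|\le Ch^s\omega(Nh)$, with $C$ independent of $l$. This contradicts (9). △

**REMARK 1.** – A single singularity can be exhibited explicitly. Let $\Omega$ be of type $k$ and $f(t)=\max\{1,t\}$. Testing $-\Delta\tau=1$ with the first eigenfunction gives $\lambda_1\max\tau>1$. Also $u_\lambda=\lambda\tau$ for $\lambda\le1/\max\tau$. So $r_0=(\|\tau\|/\max\tau)^2<\delta_0$, and $\gamma(r)=\|\tau\|\sqrt r$ for $r\le r_0$. Evaluating $J$ at multiples of $\tau$ gives
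$$\gamma(r_0+h)\ge\|\tau\|\sqrt{r_0+h}+ch^{2+k/2}$$
for small $h>0$.

When $k=1$, this also shows that the exponent $3/2$ for $\varphi$ is optimal. Indeed, if $\psi\in C_c^\infty(\Omega)$ has integral $1$ and is supported near $\partial\Omega$, then $\langle\varphi(r),\psi\rangle_X=1/(2\gamma'(r))$ near $r_0$.

## 3. Some applications

We say that $s$ is the *exact exponent* on an interval (possibly depending on $f$) if two conditions hold. For every $f\in\mathcal F$, the function $\gamma$ is of class $\mathcal C^s$ on that interval. For every $f$ in a residual subset of $\mathcal F$, it is not of class $\mathcal C^{s'}$ on any subinterval, for any $s'>s$.

**THEOREM 3.** – *On $]0,\delta_0[$, the exact exponent is $2+n/2$ if $\Omega$ is a ball, and $5/2$ if $n\ge2$ and $\Omega$ is a spherical annulus.*

*If $\Omega$ is of type $k$ and the Hessian of $\tau$ has rank at least $k$ at each critical point, then the exact exponent is $2+k/2$ on some interval $]0,\delta[$ depending only on $\Omega$. Such domains exist for each $k=1,\dots,n$. For $k=n$ they include all smooth bounded convex domains.*

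PROOF. In each case the negative assertion follows from Theorem 2, with $\omega(h)=1/\log(2+1/h)$.

An annulus is of type $1$, and Theorem 1(i) applies. In a ball, $u_\lambda$ is radial and strictly superharmonic. So the centre is its only critical point, and the Hessian there is a negative multiple of the identity. Theorem 1(ii) applies with $k=n$.

The rank condition is stable under small $C^2$ perturbations of $\tau$. By Proposition 1, there is $\bar\lambda\in\,]0,\lambda_1[$ such that $u_\lambda$ satisfies it for all $f\in\mathcal F$ and $\lambda\le\bar\lambda$. We take $\delta=\min_{f\in\mathcal F}R_f(\bar\lambda)$.

If $\Omega$ is convex, then $\sqrt\tau$ is concave [6] and its Hessian has constant rank [8]. The image of its gradient contains a neighbourhood of $0$, so this rank is $n$. Hence the critical point of $\tau$ is non-degenerate.

For $k<n$, write $x=(y,z)\in\mathbf R^{n-k+1}\times\mathbf R^{k-1}$ and put, for $y\ne0$,
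$$\tau_0(y,z)=\frac1n\Big(1+\int_1^{|y|}(t^{k-n}-t)\,dt-\frac{|z|^2}2\Big).$$
Then $-\Delta\tau_0=1$. As a function of $(|y|,z)$, $\tau_0$ is strictly concave, and it tends to $-\infty$ as $y\to0$ or $|x|\to\infty$. Its critical set is $\{|y|=1,\ z=0\}$, where $\tau_0>0$ and the Hessian has rank $k$. So $\Omega=\{\tau_0>0\}$ has the required properties. △

For $n=k=2$, Theorem 1 places $\gamma''$ in the Zygmund class. Theorem 2 leaves open whether $\gamma''$ must be Lipschitzian. Our last result answers this.

**THEOREM 4.** – *Let $n=2$, and suppose that $\tau$ is a Morse function with at least one saddle point. Then there is $\delta>0$ such that $\gamma''$ is of Zygmund class in $]0,\delta[$ for every $f\in\mathcal F$. For every $f$ in a residual subset of $\mathcal F$, however, $\gamma''$ is Lipschitzian on no subinterval of $]0,\delta[$.*

PROOF. Choose $\bar\lambda$ such that $u_\lambda$ is a Morse function with a saddle for all $f\in\mathcal F$ and $\lambda\le\bar\lambda$. Define $\delta$ as in the previous proof. The first assertion follows from Theorem 1.

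By (1), $\gamma''(R(\lambda))E''(\lambda)=1/(4\lambda^3)$, and $R$ is locally bi-Lipschitzian. So we may study $E''$ instead of $\gamma''$. Fix rationals $0<\alpha<\beta<\bar\lambda$ and an integer $l$. Let $\mathcal G$ be the closed set of all $f$ such that $|\Delta_h^3E(\lambda)|\le lh^3$ whenever $\alpha\le\lambda<\lambda+3h\le\beta$. It suffices to show that $\mathcal G$ has empty interior.

Otherwise, the interior contains a $C^\infty$ function $f$ which is $(1-\theta)$-Lipschitzian for some $\theta>0$. For this $f$, the function $u_\lambda(x)$ is smooth in $(x,\lambda)$, by the implicit function theorem. Let $m_0>0$ be the value of $u_\alpha$ at a saddle, and let $L$ bound $|\partial_\lambda u_\lambda|$ for $\lambda\in[\alpha,\beta]$.

For small $h$, put $\eta=h^{9/10}$. Choose a smooth $G$, vanishing on $]-\infty,m_0-\eta]$, such that $t\mapsto G''(m_0+t)$ is odd and, for $t\ge0$:

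- it takes values in $[0,1]$;
- it vanishes for $t\le4Lh$ and for $t\ge\eta$;
- it equals $1$ for $5Lh\le t\le\eta/2$.

Then $|G'|\le\eta$, and $G'$ is supported in $[m_0-\eta,m_0+\eta]$. So $\tilde f=f+\theta G'\in\mathcal G$ for small $h$. For $\lambda\in[\alpha,\alpha+3h]$, put $\Psi(\lambda)=\int_\Omega G(u_\lambda)\,dx$.

Use a partition of unity independent of $h$, and the Morse lemma with a parameter. Up to a constant, $\Psi$ is then a finite sum of terms of the forms
$$\int G(y_1)\,\psi(y,\lambda)\,dy,\qquad \int G\big(m(\lambda)+Q(y)\big)\,\psi(y,\lambda)\,dy,$$
with $\psi\ge0$ smooth and compactly supported in $y$. There is one term of the second form for each critical point of $u_\alpha$ at level $m_0$. In it, $Q=-|y|^2$ or $Q=y_1y_2$, $\psi(0,\alpha)>0$ and $m(\alpha)=m_0$. Since $m'$ is the value of $\partial_\lambda u_\lambda$ at the critical point, Proposition 1(c) gives $c\le m'\le L$.

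Terms of the first form have third derivatives bounded uniformly in $h$. For a term of the second form, put $V=\nabla Q/|\nabla Q|^2$. The function $G''(m+Q)$ vanishes near $y=0$, and $|V|$ is locally integrable. So the third derivative equals
$$m'^3\int G'''(m+Q)\,\psi\,dy+O(1)=-m'^3\int G''(m+Q)\,\psi\operatorname{div}V\,dy+O(1).$$

If $Q=-|y|^2$, then $\operatorname{div}V=0$ away from the origin. If $Q=y_1y_2$, then $-\operatorname{div}V=4Q/|y|^4$. In the latter case $Q\,G''(m+Q)\ge0$ everywhere, and $G''(m+Q)=1$ for $8Lh\le Q\le\eta/4$. Integrating over the part of this region where $0<y_1\le y_2\le2y_1$, we get the lower bound $c\log(\eta/h)-C$. There is at least one saddle term, and $\Psi''$ is bounded. Hence, for small $h$,
$$(\lambda\Psi)'''\ge c|\log h|\quad\text{on }[\alpha,\alpha+3h].\tag{10}$$

The same coordinates show that $\{|u_\lambda-m_0|\le\eta\}$ has measure at most $C\eta|\log\eta|$. Let $\tilde E$ be the minimal energy for $\tilde f$. Apply Proposition 1(a) to $\tilde f$ with $v=u_\lambda$, and use the embedding $X\subset L^4$. This gives
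$$|\tilde E-E+\theta\lambda\Psi|\le C\|G'(u_\lambda)\|_{L^{4/3}}^2\le C\eta^{7/2}|\log\eta|^{3/2}=o(h^3).$$
By (10), $\Delta_h^3(E-\tilde E)(\alpha)\ge c\theta h^3|\log h|$ for small $h$. This is impossible when both $f$ and $\tilde f$ belong to $\mathcal G$. △

**REMARK 2.** – Domains as in Theorem 4 exist. Let $\tau_0$ be the torsion function of a plane annulus, and take $\Omega=\{\tau_0(x)-\varepsilon+v\cdot x>0\}$, with $\varepsilon>0$ small and $|v|$ much smaller. The defining function is the torsion function of $\Omega$. By Sard's theorem it is a Morse function for almost every $v$. It has a saddle because $\Omega$ has Euler characteristic zero.

**REMARK 3.** – We do not determine the exact exponent for an arbitrary domain whose solutions have degenerate critical points. Theorems 1 and 2 only place it between $2+k/2$ and $2+n/2$, where $k$ is the least rank of the Hessian at those points. Nor do we prove an analogue of Theorem 4 for even $k\ge4$.
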